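\documentclass{llncs}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\dist}{\mathrm{dist}}

\title{Sharp Limits of the Shannon-McMillan-Breiman Theorem
  for Convex Prediction Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Ghosh and Nandakumar proved that, in a strongly regular binary game,
the average loss of the optimal strategy on a stationary ergodic
process converges almost surely to the generalized entropy $H$. We
determine what remains of this theorem for countable alphabets when
strong regularity is dropped. We consider nonnegative continuous convex
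losses on a compact convex set of predictions in $\R^k$, and assume
only that some prediction has bounded loss.

The theorem fails already for hinge losses in the plane, on a countably
infinite alphabet, and we find the exact extent of the failure. The
loss of the optimal strategy in $n$ rounds is always $o(n\log\log n)$
almost surely, and no smaller order holds for all games with $k=2$. The
average loss converges almost surely to $H$ if the conditional
entropies satisfy $\sum_n (H_{1|n}-H)/(n\log n)<\infty$. For every
positive nonincreasing sequence $r_n$ with
$\sum_n r_n/(n\log n)=\infty$, there is a planar game and a process
with $H_{1|n}-H\le r_n$ for which the average loss is almost surely
unbounded. The upper bounds come from a maximal inequality of
Rademacher-Menshov type for optimal predictions, and the examples come
from a self-affine path.
\end{abstract}

\section{Introduction}

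We study a predictor who knows the law of a stationary ergodic process,
sees its outcomes one at a time, and pays a loss for each prediction.
The expected total loss is least when each prediction minimizes the
conditional expected loss given the history. The expected loss of this
\emph{optimal strategy} after $n$ observations is the conditional
generalized entropy $H_{1|n}$, which decreases to the generalized
entropy $H$ of the game (see \cite{GD04}, \cite{KVV04}, \cite{GN12}).
For the log-loss game, the Shannon-McMillan-Breiman theorem
\cite{Brei57} says that the average loss also tends to $H$ on almost
every sequence. Chung \cite{Chung61} showed that this remains true for
countable alphabets when one outcome has finite Shannon entropy.

Ghosh and Nandakumar \cite{GN12} obtained such a theorem for convex
losses, with binary outcomes and predictions in $[0,1]$. They assume
\emph{strong regularity}: the optimal prediction is continuous in the
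conditional probability, and the maximal deviations of the optimal
one-step losses from their limit are uniformly integrable. For general
outcomes and predictions, Algoet \cite{Algo94} proved that the optimal
strategy is also asymptotically optimal almost surely, provided that
the supremum of the loss over all predictions is in $L\log L$. Van
Handel \cite{vH14} developed a theory of almost sure optimality for
losses with an integrable supremum. Each of these hypotheses supplies
one integrable function that dominates all the optimal one-step losses.

It is natural to ask whether convexity and optimality can take the
place of domination. If only the expected losses are known to be
bounded, then Kronecker's lemma bounds the total loss by $o(a_n)$ for
increasing $a_n$ with $\sum 1/a_n<\infty$, for instance by
$o(n\log^{1+\epsilon}n)$. We know of no better general bound in the
literature. The strong law can fail for integrable, identically
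distributed martingale differences \cite{Elton81}, but that example
does not concern the losses of an optimal strategy.

We answer the question for \emph{convex games}. These have a countable
alphabet, a compact convex prediction space in $\R^k$, nonnegative
continuous convex losses, and one prediction whose loss is bounded. We
obtain three results.

\begin{enumerate}
\item The largest of $m$ successive optimal losses for the same outcome
  has expectation $O(\log m)$ times that of the first. The constant
  depends only on $k$. This is the subject of Section 4.

\item The total loss of an optimal strategy on a stationary ergodic
  process is $o(n\log\log n)$ almost surely. Its average loss tends to
  $H$ almost surely whenever
  \begin{equation}\label{eq:test}
  \sum_{n\ge2}\frac{H_{1|n}-H}{n\log n}<\infty .
  \end{equation}
  We prove this in Section 5.

\item The order $\log m$, the order $o(n\log\log n)$ and the test
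  (\ref{eq:test}) are all best possible for $k=2$, and hence for every
  $k\ge2$. The examples, which occupy Section 6, use hinge losses on a
  rectangle and a factor of an i.i.d.\ process on a countably infinite
  alphabet. In them $H=0$ and a constant prediction loses at most $2$
  in each round, yet the average loss of every optimal strategy is
  almost surely unbounded.
\end{enumerate}

Since their alphabet is infinite, the examples do not conflict with
\cite{GN12}. They show that its theorem cannot be extended to all
convex games, even when the optimal one-step losses converge both
almost surely and in $L^1$. We do not consider predictive complexity,
which is the other subject of \cite{GN12}.

Two ideas in the upper bounds are borrowed. Dyadic chaining is the
method of the Rademacher-Menshov inequality. Gaposhkin \cite{Gapo77}
used that inequality along dyadic times to study the strong law for
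wide-sense stationary sequences, and iterated logarithms arise there in
the same way as here. To chain optimal predictions we need a summary of
bounded size of a stream of points. Such summaries were constructed by
Chan \cite{Chan06}, whose doubling technique we use.

\section{Preliminaries}

Logarithms are to base $2$. We write $t_+=\max(t,0)$ and
$s\wedge t=\min(s,t)$, and we set $0\cdot\infty=0$. A \emph{hinge} is a
function $\ell_+$ with $\ell$ affine. A maximum over the empty set is
$0$.

The alphabet $\Sigma$ is finite or countably infinite. The outcomes
form a stationary ergodic process with values in $\Sigma$, which we
extend to a two-sided process $(X_n)_{n\in\Z}$. We denote its law by
$P$ and the left shift by $T$. We write $X_i^j$ for $X_i\dots X_j$, and
$\F_n$ for the $\sigma$-algebra generated by $X_{-n}^{-1}$. Each $\F_n$
is generated by a countable partition, so no question of measurable
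selection will arise.

We use four standard facts.

\begin{description}
\item[(F1)] (Maker \cite{Maker40}, Breiman \cite{Brei57}.) If the
  random variables $Y_n$ are uniformly bounded and $Y_n\to Y$ almost
  surely, then $\frac1n\sum_{i<n}Y_i\circ T^i\to\E Y$ almost surely.
\item[(F2)] (The martingale strong law \cite{Shiryaev}.) Let $Y_n$ be a
  function of $X_0^n$, let $0<a_n\uparrow\infty$, and suppose that
  $\sum_n\E Y_n^2/a_n^2<\infty$. Then
  $a_n^{-1}\sum_{i\le n}(Y_i-\E[Y_i\mid X_0^{i-1}])\to0$ almost surely.
\item[(F3)] (The minimax theorem \cite{Fan53}.) If
  $\Gamma\subset\R^k$ is nonempty, compact and convex, and
  $\mathcal{L}$ is a nonempty convex set of affine functions, then
  $\sup_{\ell\in\mathcal{L}}\min_{\Gamma}\ell
   =\min_{\Gamma}\sup_{\ell\in\mathcal{L}}\ell$.
\item[(F4)] (Hoffman \cite{Hoff52}.) If
  $K=\{\ell_1\le0,\dots,\ell_s\le0\}$ is a nonempty polyhedron, then
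  $\dist(\cdot,K)\le M\sum_i(\ell_i)_+$ for some constant $M$.
\end{description}

\section{Loss Functions and Optimal Strategies}

\begin{definition}
A \emph{convex game of dimension $k$} is a triple
$(\Sigma,\Gamma,\lambda)$ with the following properties.
\begin{itemize}
\item The prediction space $\Gamma\subset\R^k$ is compact and convex.
\item For each $a\in\Sigma$, the loss
  $\lambda(a,\cdot):\Gamma\to[0,\infty]$ is continuous and convex.
\item There are $\gamma^*\in\Gamma$ and $B<\infty$ such that
  $\lambda(a,\gamma^*)\le B$ for all $a\in\Sigma$.
\end{itemize}
\end{definition}

The regular games of \cite{GN12} are convex games of dimension one. The
last condition keeps the entropies finite for every process.

\begin{definition}
A strategy $\wp:\Sigma^*\to\Gamma$ is \emph{optimal} if, for every
string $w$ of positive probability, $\wp(w)$ minimizes
$\gamma\mapsto\sum_aP(a\mid w)\lambda(a,\gamma)$. Its loss in $n$
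rounds is
$$\Loss_n=\sum_{i=0}^{n-1}\lambda\bigl(X_i,\wp(X_0^{i-1})\bigr).$$
\end{definition}

The function to be minimized is lower semicontinuous, so optimal
strategies exist. They are exactly the strategies that minimize
$\E\,\Loss_n$ for every $n$. Fix one, and put
$$f=\lambda(X_0,\cdot),\qquad \gamma_n=\wp(X_{-n}^{-1}),\qquad
  g_n=f(\gamma_n),\qquad V_n=\E[g_n\mid\F_n].$$
Then $\Loss_n=\sum_{i<n}g_i\circ T^i$. By optimality, $V_n$ is a
supermartingale with values in $[0,B]$. Hence the \emph{conditional
entropies} $H_{1|n}=\E g_n$ decrease to a limit $H$, the
\emph{generalized entropy}. Moreover, $V_n$ converges almost surely to
a limit with expectation $H$.

We shall look at optimal predictions along subsequences and stopping
times. The next definition covers both.

\begin{definition}
An \emph{optimal sequence} is a finite or infinite sequence
$(\A_j,y_j)_{j\ge1}$ such that $\A_1\subset\A_2\subset\cdots$ are
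$\sigma$-algebras generated by countable partitions, and $y_j$ is an
$\A_j$-measurable minimizer of $\gamma\mapsto\E[f(\gamma)\mid\A_j]$ on
$\Gamma$. Its \emph{values} are $v_j=\E f(y_j)$.
\end{definition}

The values satisfy $B\ge v_1\ge v_2\ge\cdots\ge0$. If
$\sigma_1\le\sigma_2\le\cdots$ are bounded stopping times for $(\F_n)$,
then $(\F_{\sigma_j},\gamma_{\sigma_j})$ is an optimal sequence.

\section{A Maximal Inequality for Convex Games}

In this section we bound $\E\max_jf(y_j)$. We first replace $f$ by
random affine minorants. We then show that an affine function is
controlled, on any stretch of the sequence, by its values at a bounded
number of points of small expected loss. Chaining combines the two.

Fix a convex game of dimension $k$ and an optimal sequence.

\begin{lemma}\label{lem:minorant}
Let $\epsilon>0$. For each $j$ there is a random affine function $L_j$
such that $h_j=f-L_j$ is nonnegative on $\Gamma$, and
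$$\E h_j(y)=\E f(y)-v_j+\epsilon$$
for every $\A_j$-measurable prediction $y$ with $\E f(y)<\infty$.
\end{lemma}
\begin{proof}
Fix an atom of $\A_j$ of positive probability, and let $p$ be the
conditional law of $X_0$ on it. Put $R=\sum_ap_a\lambda(a,\cdot)$ and
$V=\min_\Gamma R$. Let $\mathcal{L}$ consist of the sums
$\sum_ap_a\ell_a$, where $\ell_a$ is an affine minorant of
$\lambda(a,\cdot)$ on $\Gamma$ and all but finitely many $\ell_a$ are
zero. This set is convex. Each $\lambda(a,\cdot)$ is the supremum of
its affine minorants, so the pointwise supremum of $\mathcal{L}$ is
$R$. By (F3), some $\ell=\sum_ap_a\ell_a\in\mathcal{L}$ satisfies
$\ell\ge V-\epsilon$ on $\Gamma$.

On the atom, define $L_j=\ell_{X_0}-(\ell-V+\epsilon)$. Then
$L_j\le f$, and the conditional expectation of $L_j(\gamma)$ is
$V-\epsilon$ for every $\gamma$. So the conditional expectation of
$h_j(y)$ is $R(y)-V+\epsilon$. Now sum over the atoms. \qed
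\end{proof}

The next lemma is a coarse form of Chan's streaming coreset
\cite{Chan06}. We include a proof because we need the summary to
consist of input points, with no discarded point ever recovered.

\begin{lemma}\label{lem:stream}
For each $d\ge0$ there are constants $N_d$ and $C_d\ge1$ and a rule
with the following properties. On reading $u_1,u_2,\dots\in\R^d$, the
rule keeps sets of indices $S_0=\emptyset,S_1,S_2,\dots$, where $S_t$
depends only on $u_1,\dots,u_t$. They satisfy
$S_t\subset S_{t-1}\cup\{t\}$ and $|S_t|\le N_d$, and for every linear
functional $\psi$,
$$\max_{i\le t}|\psi(u_i)|\le C_d\max_{i\in S_t}|\psi(u_i)|.$$
\end{lemma}
\begin{proof}
For $d=0$ keep nothing. Let $d\ge1$, write $C=C_{d-1}$, and choose an
integer $\nu$ such that $\epsilon=2^{1-\nu}\le1/(20C^2)$. Let
$\alpha(u)$ be the first coordinate of $u$.

Call an input $u$ a \emph{pivot} if it is the first input with
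$\alpha(u)\ne0$, or if $|\alpha(u)|>2|\alpha(\pi)|$ for the latest
pivot $\pi$. The $e$-th pivot $\pi_e$ begins \emph{epoch} $e$, and the
inputs before $\pi_1$ form epoch $0$. Put
$$\Pi_eu=u-\frac{\alpha(u)}{\alpha(\pi_e)}\,\pi_e\quad(e\ge1),
  \qquad \Pi_0u=u .$$
For each input $u$ of epoch $e$, feed $\Pi_eu$ to a copy of the rule
for the $(d-1)$-dimensional space $\{\alpha=0\}$. Each epoch has its
own copy. Let $S^e$ consist of the pivot of the epoch, if it has one,
and the inputs whose images this copy keeps.

When epoch $e+\nu$ begins, epoch $e$ is \emph{retired}. For each
$u\in S^e$, we then feed $\Pi_{e+\nu}u$ to one further copy of the
$(d-1)$-dimensional rule, the \emph{archive}. The set $S_t$ consists of
the sets $S^e$ of the epochs not yet retired, together with the inputs
whose images the archive keeps. Thus $S_t\subset S_{t-1}\cup\{t\}$ and
$|S_t|\le\nu(N_{d-1}+1)+N_{d-1}$.

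Let $M$, $M_S$ and $M_e$ be the maxima of $|\psi|$ over all inputs up
to time $t$, over $S_t$ and over $S^e$. For $u$ in epoch $e$ we have
$|\psi(u)-\psi(\Pi_eu)|\le2M_e$. Hence
$$|\psi(u)|\le2M_e+C\cdot3M_e\le5CM_e .$$
If epoch $e$ is not retired, then $M_e\le M_S$. If it is retired, each
of its inputs satisfies
$|\alpha(u)|\le\epsilon|\alpha(\pi_{e+\nu})|$, and so
$|\psi(u)-\psi(\Pi_{e+\nu}u)|\le\epsilon M$. The guarantee for the
archive then gives $M_e\le\epsilon M+C(M_S+\epsilon M)$. In both cases
$M_e\le CM_S+2C\epsilon M$. Therefore $M\le5C^2M_S+M/2$, and we may
take $C_d=10C^2$. \qed
\end{proof}

From now on, $N=N_{k+1}$, $C=C_{k+1}$ and $\kappa=CN$.

\begin{lemma}\label{lem:registers}
For $a\le c$ there are $\A_c$-measurable predictions
$\bar y^1,\dots,\bar y^N$ with $\E f(\bar y^s)\le v_a$ such that, at
every sample point and for every affine function $\psi$,
$$\max_{a\le j\le c}|\psi(y_j)|\le C\sum_{s=1}^N|\psi(\bar y^s)|.$$
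\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:stream} to the vectors
$(1,y_a),\dots,(1,y_c)\in\R^{k+1}$. Store the points that are kept in
$N$ registers, each of which initially holds $y_a$. When a new point
$y_j$ is kept, write it into the first register that is not assigned to
another kept point. Let $\bar y^s$ be the final content of register
$s$. The displayed inequality follows.

At time $j$ a register either keeps its $\A_{j-1}$-measurable content
or changes to $y_j$, and this decision is $\A_j$-measurable. Since
$y_j$ is optimal given $\A_j$, the expected loss of the content cannot
increase. It starts at $v_a$. \qed
\end{proof}

\begin{theorem}\label{thm:max}
Every optimal sequence of a convex game of dimension $k$ satisfies, for
every $m$,
$$\E\max_{j\le m}f(y_j)\le
  4\kappa\Bigl(v_1+\sum_{j<m}(v_j-v_{j+1})\log j\Bigr)
  \le4\kappa\,v_1(1+\log m),$$
where $\kappa$ depends only on $k$.
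\end{theorem}
\begin{proof}
By repeating the last term we may assume that $m=2^{R+1}-1$. Take $L_j$
and $h_j$ from Lemma \ref{lem:minorant}. For $a\le c\le b$, put
$$\Delta(a,c,b)=\max_{a\le j\le c}|L_c(y_j)-L_b(y_j)|.$$
The function $L_c-L_b$ is affine, and $|L_c-L_b|\le h_c+h_b$ wherever
$f$ is finite. The points of Lemma \ref{lem:registers} are measurable
for both $\A_c$ and $\A_b$. The two lemmas therefore give
\begin{equation}\label{eq:link}
\E\Delta(a,c,b)\le2\kappa(v_a-v_b+\epsilon).
\end{equation}
In the same way, $|L_m|\le f+h_m$ gives
\begin{equation}\label{eq:root}
\E\max_{j\le m}|L_m(y_j)|\le\kappa(2v_1+\epsilon).
\end{equation}

For $0\le r\le R$, let $b_r=2^{r+1}-1$ and $I_r=[2^r,b_r]$. For
$j\in I_r$ we write
\begin{equation}\label{eq:split}
f(y_j)=h_j(y_j)+(L_j-L_{b_r})(y_j)+(L_{b_r}-L_m)(y_j)+L_m(y_j).
\end{equation}
The first term is nonnegative and has expectation $\epsilon$. The third
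is at most $\Delta(2^r,b_r,m)$.

For the second term, halve $I_r$ repeatedly until $\{j\}$ is reached.
The right endpoint moves from $b_r$ to $j$. It changes only when we
pass from an interval $[a,b]$ to its left half $[a,c]$, and such a step
contributes at most $\Delta(a,c,b)$. So the second term is at most the
sum of $\Delta(a,c,b)$ over all dyadic subintervals $[a,b]$ of $I_r$
with more than one element. This sum does not depend on $j$. There are
$r$ lengths, and intervals of the same length are disjoint. By
(\ref{eq:link}), the sum has expectation at most
$2\kappa r(v_{2^r}-v_{b_r})$ plus a fixed multiple of $\epsilon$.

Take the maximum in (\ref{eq:split}), use (\ref{eq:link}) and
(\ref{eq:root}), and let $\epsilon\to0$. We obtain
$$\E\max_{j\le m}f(y_j)\le2\kappa\Bigl(v_1+
  \sum_{r\le R}r(v_{2^r}-v_{b_r})+\sum_{r\le R}(v_{2^r}-v_m)\Bigr).$$
In the two sums together, the decrement $v_j-v_{j+1}$ has coefficient
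at most $2\log j+1$. The decrements add up to at most $v_1$, and the
theorem follows. \qed
\end{proof}

\section{A Shannon-McMillan-Breiman Theorem with an Integral Test}

We now apply Theorem \ref{thm:max} twice. The first application shows
that large losses contribute little to the conditional expectations.
The second shows that they rarely occur. Throughout, we fix a convex
game, a stationary ergodic process and an optimal strategy. We write
$Z_n=g_n\circ T^n$ for the loss in round $n$.

\begin{lemma}\label{lem:means}
If the constants $a_n$ satisfy $a_n\ge\sqrt n$, then almost surely
$$\frac1n\sum_{i<n}\E[Z_i\wedge a_i\mid X_0^{i-1}]\to H .$$
\end{lemma}
\begin{proof}
Let $U_n=\E[(g_n-\sqrt n)_+\mid\F_n]$. The variable
$\E[g_n\wedge a_n\mid\F_n]$ lies in $[0,B]$, and between $V_n-U_n$ and
$V_n$. By (F1), it is enough to prove that $U_n\to0$ almost surely.

Otherwise $P(\limsup U_n>\delta)>\delta$ for some $\delta>0$. Choose
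$n_1<n_2<\cdots$ so that $H_{1|n_j}\le H+2^{-j}$ and so that, with
probability more than $\delta$, some $n\in[n_j,n_{j+1})$ has
$U_n>\delta$. Let $\sigma_j$ be the first such $n$, or $n_{j+1}$ if
there is none. The optimal sequence
$(\F_{\sigma_j},\gamma_{\sigma_j})$ has values in $[H,H+2^{-j}]$. By
Theorem \ref{thm:max}, $G=\sup_jg_{\sigma_j}$ is integrable. But for
every $j$,
$$\E(G-\sqrt{n_j})_+\ge\E(g_{\sigma_j}-\sqrt{\sigma_j})_+
  =\E U_{\sigma_j}\ge\delta^2,$$
which is impossible for an integrable $G$. \qed
\end{proof}

\begin{lemma}\label{lem:truncate}
Let $1\le\beta_0\le\beta_1\le\cdots$, and put $a_n=n\beta_j$ for
$2^j\le n<2^{j+1}$. Suppose that $\E\sup_jg_{n_j}/\beta_j<\infty$ for
every choice of integers $n_j\in[2^j,2^{j+1})$. Then
$(\Loss_n-nH)/a_n\to0$ almost surely.
\end{lemma}
\begin{proof}
Let $n_j$ maximize $\E(1\wedge g_n/a_n)^2$ over $[2^j,2^{j+1})$, and
put $G=\sup_jg_{n_j}/\beta_j$. Then
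$$\sum_{n\ge1}\E(1\wedge Z_n/a_n)^2
  \le\E\sum_{j\ge0}2^j(1\wedge2^{-j}G)^2\le4\,\E G<\infty .$$
For the second inequality, note that the terms with $2^j\le G$ add up
to at most $2G$, and so do the remaining terms. By the Borel-Cantelli
lemma, almost surely $Z_n=Z_n\wedge a_n$ for all large $n$. The same
estimate lets us apply (F2) to $Z_n\wedge a_n$. Lemma \ref{lem:means}
identifies the sum of the conditional expectations as $nH+o(n)$. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
For every convex game of finite dimension, every stationary ergodic
process and every optimal strategy, the following hold.
\begin{enumerate}
\item $\liminf_n\Loss_n/n=H$ almost surely, and $\Loss_n/n\to H$ in
  $L^1$.
\item $\Loss_n=o(n\log\log n)$ almost surely.
\item If (\ref{eq:test}) holds, then $\Loss_n/n\to H$ almost surely.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) We have $\E(Z_n\wedge\sqrt n)^2\le B\sqrt n$. By (F2) and Lemma
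\ref{lem:means}, the averages of $Z_n\wedge\sqrt n$ tend to $H$ almost
surely. Thus $\liminf\Loss_n/n\ge H$. Since $\E\,\Loss_n/n\to H$,
Fatou's lemma gives equality. Bounded convergence gives
$\E(H-\Loss_n/n)_+\to0$, and convergence in $L^1$ follows.

(2) Take $\beta_j=\log(j+2)$, and let $n_j\in[2^j,2^{j+1})$. For
$s\ge0$, consider the indices $j$ with $2^s\le\beta_j<2^{s+1}$. There
are fewer than $2^{2^{s+1}}$ of them. Let $D_s$ be the total decrease
of $H_{1|n_j}$ over these indices, so that $\sum_sD_s\le B$. Theorem
\ref{thm:max}, applied to these indices alone, gives
$$\E\max_{j:\,2^s\le\beta_j<2^{s+1}}g_{n_j}/\beta_j
  \le4\kappa\,2^{-s}(B+2^{s+1}D_s).$$
This is summable in $s$, so Lemma \ref{lem:truncate} applies. Here
$a_n$ has order $n\log\log n$.

(3) By Cauchy condensation, (\ref{eq:test}) is equivalent to
$\sum_{j\ge1}(H_{1|2^j}-H)/j<\infty$. Let $n_j\in[2^j,2^{j+1})$ and
$v_j=H_{1|n_j}$. Summation by parts gives
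$$\sum_{j\ge1}(v_j-v_{j+1})\log j=\sum_{j\ge2}(v_j-H)\log\frac j{j-1}
  \le3\sum_{j\ge2}\frac{H_{1|2^j}-H}{j}<\infty .$$
So $\sup_jg_{n_j}$ is integrable by Theorem \ref{thm:max}, and Lemma
\ref{lem:truncate} applies with $\beta_j=1$. \qed
\end{proof}

\begin{remark}
A counterexample to almost sure convergence needs at least two
dimensions. If $k=1$, the running maximum and the running minimum of
$\gamma_0,\gamma_1,\dots$ behave like the registers in Lemma
\ref{lem:registers}, and by convexity their two losses add up to at
least every earlier $g_n$. Hence $\E\sup_ng_n\le2B$, and Lemma
\ref{lem:truncate} applies with $\beta_j=1$.
\end{remark}

\section{Lower Bounds in the Plane}

We now show that the last two parts of Theorem \ref{thm:upper} are
sharp. The construction has two steps. First we arrange hinges in the
plane so that, as they are deleted from a sum, the minimizer follows a
prescribed path. Each hinge is positive at some point of the path, and
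these positive values add up to much more than the minimum itself.
Then we turn each hinge into the loss of a rare outcome. The outcome is
announced a fixed number of rounds in advance, so its hinge leaves the
conditional expected loss once the history is long enough to contain
the announcement.

Points of the plane are written $(x,z)$, and $z$ also denotes the
second coordinate as a function. Put $O=(0,0)$, $A=(0,53)$ and
$$\C=\{|x|\le z\},\qquad
  D=\bigl\{|x|\le\tfrac1{12}\min(z,53-z)\bigr\}.$$
The rhombus $D\subset\C$ has vertices $O$, $A$ and
$(\pm\frac{53}{24},\frac{53}2)$. The integer $u_i$ below is the last
stage at which the hinge $c_i$ is present. We call it the
\emph{expiry} of $c_i$.

\begin{lemma}\label{lem:path}
Let $r\ge0$ and $m=5^r$. There are points $p_1,\dots,p_m\in D$ with
$p_m=O$, hinges $c_1,\dots,c_m$ with $c_m=0$, and integers
$u_t\in[t,m]$ such that:
\begin{enumerate}
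\item[(a)] every $c_t$ vanishes on $A+\C$;
\item[(b)] for every $t$, the point $p_t$ is the unique minimizer of
  $z+\sum_{i:\,u_i\ge t}c_i$ on the set
  $K_t=\conv\bigl((A+\C)\cup\{p_1,\dots,p_t\}\bigr)$;
\item[(c)] $\sum_tc_t(p_t)=r/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $r=0$ take $p_1=O$, $c_1=0$ and $u_1=1$. To pass from $r$ to $r+1$,
we place five affine copies of the configuration along a polygon
$Q_0Q_1\dots Q_5$ from $Q_0=A$ to $Q_5=O$, and add one hinge.

\smallskip\noindent\emph{The five maps.}
Let $\ell=(x-z+29)/4$, and put
$$F_1=F_4=F_5=z,\qquad F_2=F_3=z+\ell=(x+3z+29)/4 .$$
Let $d_s=Q_{s-1}-Q_s$, and define
$$\Phi_s(x,z)=Q_s+\frac{z\,d_s+x\,e_s}{53},\qquad D_s=\Phi_s(D),$$
with the following data. The last column lists the two vertices
$Q_s+d_s/2\pm e_s/24$ of $D_s$. Its other vertices are $Q_{s-1}$ and
$Q_s$.
$$
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|c|c|c|c|c}
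\ s\ &Q_s&d_s&e_s&\ 53\rho_s\ &\text{side vertices of }D_s\\ \hline
1&(0,29)&(0,24)&(24,0)&24&(\pm1,41)\\
2&(0,28)&(0,1)&(3,-1)&3/4&
  (\frac18,28+\frac{11}{24}),\ (-\frac18,28+\frac{13}{24})\\
3&(-2,27)&(2,1)&(6,-2)&5/4&
  (-\frac34,27+\frac5{12}),\ (-\frac54,27+\frac7{12})\\
4&(0,24)&(-2,3)&(11,0)&3&
  (-\frac{13}{24},25+\frac12),\ (-\frac{35}{24},25+\frac12)\\
5&(0,0)&(0,24)&(24,0)&24&(\pm1,12)
\end{array}
$$
Each $\Phi_s$ is invertible, and sends $A$ to $Q_{s-1}$ and $O$ to
$Q_s$. The function $F_s$ is constant in the direction $e_s$, and
\begin{equation}\label{eq:scale}
F_s\circ\Phi_s=F_s(Q_s)+\rho_sz,\qquad\sum_{s=1}^5\rho_s=1 .
\end{equation}

We need three geometric facts. First, $D_s\subset D$ for all $s$. For
$s=1,5$ this is seen from the vertices, and the other three sets lie in
$[-2,2]\times[24,29]\subset D$.

Second, $\ell\le0$ on $Q_1+\C$, and $\ell\ge0$ on $D_2\cup D_3$.
Indeed, $4\ell$ takes the values $0,1,0$ at $Q_1,Q_2,Q_3$, and the
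values $\frac23,\frac13,\frac56,\frac16$ at the side vertices of $D_2$
and $D_3$.

Third, with $E_s=(A+\C)\cup D_1\cup\dots\cup D_s$, we have
\begin{equation}\label{eq:past}
E_{s-1}\subset\Phi_s(A+\C)\qquad(1\le s\le5).
\end{equation}
To see this, let $\C'=\{|x|\le3z\}$. Checking the vertices in the table
gives
$$E_1\subset Q_1+\C,\quad E_2\subset Q_2+\C,\quad
  E_3\subset Q_3+\C',\quad E_4\subset Q_4+\C .$$
The set $\Phi_s(A+\C)$ is $Q_{s-1}$ plus the cone spanned by
$d_s\pm e_s$. For $s=1,5$ this cone is $\C$. For $s=2$ it is spanned by
$(3,0),(-3,2)$, and for $s=3$ by $(8,-1),(-4,3)$. Both of these contain
$\C$. For $s=4$ it is spanned by $(9,3),(-13,3)$, and contains $\C'$.
This proves (\ref{eq:past}).

\smallskip\noindent\emph{The new configuration.}
For $1\le s\le5$, $1\le t\le m$ and $t'=(s-1)m+t$, put
$$p'_{t'}=\Phi_s(p_t),\qquad c'_{t'}=\rho_s\,c_t\circ\Phi_s^{-1},
  \qquad u'_{t'}=(s-1)m+u_t .$$
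We make one exception. At $t'=2m$, where $p'_{2m}=Q_2$ and the copied
hinge is zero, we put $c'_{2m}=\ell_+$ and $u'_{2m}=3m$. The new points
lie in $D$, the last point is $O$, and the last hinge is zero.

Property (a) follows from (\ref{eq:past}) for the copied hinges, and
from $A+\C\subset Q_1+\C$ for $\ell_+$. Property (c) follows from
$\sum_s\rho_s=1$ and $\ell(Q_2)=1/4$.

For (b), fix $t'=(s-1)m+t$, and let $K'$ be the corresponding convex
hull. By (\ref{eq:past}), $K'\subset\Phi_s(K_t)$. The hinges of the
copies before $s$ have expired. Those of a later copy $s'$ vanish on
$K'$, because the convex set $\Phi_{s'}(A+\C)$ contains $E_s$. The
hinge $\ell_+$ is present exactly when $s\le3$. It vanishes on $K'$ if
$s=1$. If $s=2,3$, it is at least $\ell$, with equality at
$p'_{t'}\in D_s$. By (\ref{eq:scale}), the function to be minimized is
therefore at least
$$F_s(Q_s)+\rho_s\Bigl(z+\sum_{i:\,u_i\ge t}c_i\Bigr)\circ\Phi_s^{-1}$$
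on $K'$, with equality at $p'_{t'}$. By induction, $p'_{t'}$ is the
unique minimizer of this lower bound on $\Phi_s(K_t)$. This proves (b).
\qed
\end{proof}

We next join infinitely many of these configurations, and remove the
constraint to $K_t$. Let $\Gamma=[-1,1]\times[0,1]$ and
$J_b=(5^b-1)/4$. For $b\ge0$, \emph{block} $b$ consists of the $5^b$
\emph{stages} $j$ with $J_b\le j<J_{b+1}$. Fix numbers
$1\ge\theta_0>\theta_1>\cdots$ tending to $0$, and put
$\eta_b=\theta_b-\theta_{b+1}$.

\begin{lemma}\label{lem:schedule}
There are points $p_j\in\Gamma$ $(j\ge0)$ and a countable family of
hinges $\varphi_i$ $(i\in I)$, with expiries $u_i\in\{0,1,\dots\}$, such
that the following hold.
\begin{enumerate}
\item[(a)] Every $\varphi_i$ vanishes at $(0,1)$.
\item[(b)] For $j$ in block $b$, the point $p_j$ is the unique
  minimizer on $\Gamma$ of $R_j=z+\sum_{i:\,u_i\ge j}\varphi_i$, and
  $R_j(p_j)\le\theta_b$.
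\item[(c)] There are distinct indices $i(j)\in I$ with $u_{i(j)}\ge j$
  such that the numbers $\delta_j=\varphi_{i(j)}(p_j)$ satisfy
  $$\sum_{j\text{ in block }b}\delta_j=\frac{b\,\eta_b}{212}.$$
\end{enumerate}
\end{lemma}
\begin{proof}
For block $b$, take the configuration of Lemma \ref{lem:path} with
$r=b$. Move it by the homothety
$\gamma\mapsto(0,\theta_{b+1})+(\eta_b/53)\gamma$, multiply its hinges
by $\eta_b/53$, and shift its indices and expiries so that the first
index is $J_b$. This defines $p_j$ and $\varphi_{i(j)}$, and gives (c).

The homothety sends $A$ to $A_b=(0,\theta_b)$, and the last point of
the block is $A_{b+1}$. Since $D\subset\C$, the cone $A_b+\C$ contains
$(0,1)$, $A_0$ and the points of all earlier blocks. The hinges of
block $b$ vanish on this cone. Put
$$\widehat K_j=\conv\{(0,1),A_0,p_0,\dots,p_j\}.$$
For $j$ in block $b$, let $\widehat F_j$ be $z$ plus the hinges of
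block $b$ with expiry at least $j$. By Lemma \ref{lem:path}, $p_j$ is
the unique minimizer of $\widehat F_j$ on $\widehat K_j$. As
$A_b\in\widehat K_j$, we have
$\widehat F_j(p_j)\le\widehat F_j(A_b)=\theta_b$.

Let $M_j$ exceed the Lipschitz constant of $\widehat F_j$. By (F4),
there are finitely many hinges that vanish on $\widehat K_j$ and whose
sum is at least $M_j\dist(\cdot,\widehat K_j)$. Add them to the family
with expiry $j$, and do this for every $j$. Then (a) holds.

The sets $\widehat K_j$ increase, and the hinges of later blocks vanish
on $\widehat K_j$. Hence $R_j=\widehat F_j$ on $\widehat K_j$, while
$R_j\ge\widehat F_j+M_j\dist(\cdot,\widehat K_j)$ everywhere. Thus $R_j$
is strictly larger at a point outside $\widehat K_j$ than at the
nearest point of $\widehat K_j$. This proves (b). \qed
\end{proof}

\begin{definition}
A \emph{planar example} consists of a convex game and a stationary
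process on a countably infinite alphabet, with the following
properties. The prediction space is $[-1,1]\times[0,1]$, every
$\lambda(a,\cdot)$ is a hinge, and $\lambda(a,(0,1))\le2$ for all $a$.
The process is a factor of an i.i.d.\ process, and so is ergodic. The
outcome $X_0$ has finite Shannon entropy, and the generalized entropy
is $H=0$.
\end{definition}

Round $n\ge1$ belongs to stage $j$ if $2^j\le n<2^{j+1}$. We write
$b(n)$ for the block containing this stage.

\begin{lemma}\label{lem:process}
Let $\theta_b$ and $\eta_b$ be as above. Let $\Lambda_b\ge8$ satisfy
$\sum_bb\,\eta_b/\Lambda_b=\infty$. There is a planar example with
$H_{1|n}\le\theta_{b(n)}$ for all $n\ge1$, in which every optimal
strategy almost surely satisfies
$$\Loss_{n+1}\ge\tfrac12(n+1)\Lambda_{b(n)}
  \quad\text{for infinitely many }n .$$
\end{lemma}
\begin{proof}
Take the family of Lemma \ref{lem:schedule}, and note that
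$\delta_j\le R_j(p_j)\le1$. If $j$ is in block $b$ and $\delta_j>0$,
put
$$q_{i(j)}=\frac{\delta_j}{2^j\Lambda_b}\le2^{-j-3}.$$
Give the remaining indices the weights $q_i=2^{-3},2^{-4},\dots$ in any
order. Then $\sum_{i\in I}q_i\le1/2$. Adjoin an index $0\notin I$, with
$q_0=1-\sum_{i\in I}q_i$ and $\varphi_0=z_+$.

Let $(\xi_n)_{n\in\Z}$ be i.i.d.\ with law $q$. For $i\in I$ put
$\tau_i=2^{u_i+1}$, and define
$$W_n=\{i\in I:\xi_{n+\tau_i}=i\},\qquad X_n=(\xi_n,W_n).$$
Thus each occurrence of $i$ is announced $\tau_i$ rounds in advance.
The set $W_n$ is almost surely finite, so we may take for $\Sigma$ the
countable set of pairs $(i,W)$ with $W$ finite. The Shannon entropy of
$X_0$ is at most that of $q$ plus the sum of the binary entropies of
the $q_i$, $i\in I$. It is finite because these weights are dominated
by two geometric sequences. The loss function is
$$\lambda\bigl((i,W),\gamma\bigr)=\varphi_i(\gamma)/q_i .$$
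At $\gamma=(0,1)$ it is at most $1/q_0\le2$.

Fix a round $n$ in stage $j$. We have $\tau_i\le n$ exactly when
$u_i<j$. Put $\zeta=\xi_n$ if $\xi_n\in I$ and $u_{\xi_n}<j$, and put
$\zeta=*$ otherwise. The history $X_0^{n-1}$ determines $\zeta$. It is
also a function of $\zeta$ and $(\xi_t)_{t\ne n}$, and the latter
family is independent of $\xi_n$. So the law of $\xi_n$ given the
history is its law given $\zeta$.

If $\zeta=i\in I$, the conditional expected loss is $\varphi_i/q_i$,
whose minimum is $0$. If $\zeta=*$, it is $R_j/P(\zeta=*)$, so every
optimal strategy predicts $p_j$. It follows that
$$H_{1|n}=R_j(p_j)\le\theta_{b(n)},$$
and hence $H=0$.

For a round $n$ in a stage $j$ with $\delta_j>0$, consider the event
$\{\xi_n=i(j)\}$. On this event $\zeta=*$, since $u_{i(j)}\ge j$. The
loss in round $n$ is then
$$\delta_j/q_{i(j)}=2^j\Lambda_{b(n)}\ge\tfrac12(n+1)\Lambda_{b(n)} .$$
These events are independent, and the sum of their probabilities is
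$$\sum_{j:\,\delta_j>0}2^jq_{i(j)}
  =\sum_b\frac{b\,\eta_b}{212\,\Lambda_b}=\infty .$$
By the Borel-Cantelli lemma, infinitely many of them occur almost
surely. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item For every positive sequence $\epsilon_n\to0$, there is a planar
  example in which every optimal strategy satisfies
  $$\limsup_{n\to\infty}\frac{\Loss_n}{\epsilon_n\,n\log\log n}=\infty
    \quad\text{almost surely.}$$
\item For every positive nonincreasing sequence $r_n$ with
  $\sum_{n\ge2}r_n/(n\log n)=\infty$, there is a planar example with
  $H_{1|n}-H\le r_n$ for all $n\ge1$, in which every optimal strategy
  satisfies
  $$\limsup_{n\to\infty}\frac{\Loss_n}{n}=\infty
    \quad\text{almost surely.}$$
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Put $\bar\epsilon_b=\sup\{\epsilon_n:n\ge2^{J_b}\}$ and
$\Lambda_b=\max(8,b\sqrt{\bar\epsilon_b})$. Since
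$b/\Lambda_b\to\infty$, there are $\eta_b>0$ with $\sum_b\eta_b\le1$
and $\sum_bb\,\eta_b/\Lambda_b=\infty$. Apply Lemma \ref{lem:process}
with $\theta_b=\sum_{b'\ge b}\eta_{b'}$. If $b(n)=b$, then
$\log\log(n+1)\le\log J_{b+1}\le3(b+1)$. At the rounds given by the
lemma, the ratio in the statement, taken at $n+1$, is therefore at
least $b/(6(b+1)\sqrt{\bar\epsilon_b})$. This tends to infinity.

(2) For $b\ge1$, the sum of $1/(n\log n)$ over the rounds of block $b$
is at most $5^b/J_b\le5$. Hence the nonincreasing sequence
$\bar r_b=r_{2^{J_{b+1}}}$ has a divergent sum. By Cauchy condensation,
so does $\min(\bar r_b,1/(b+1))$. Put
$$\theta_b=\frac{1+2^{-b}}2\,\min\Bigl(\bar r_b,\frac1{b+1}\Bigr).$$
This sequence decreases strictly to $0$, and $\theta_{b(n)}\le r_n$.
Also $\sum_bb\,\eta_b=\sum_{b\ge1}\theta_b=\infty$. Choose
$\Lambda_b\ge8$ tending to infinity so slowly that
$\sum_bb\,\eta_b/\Lambda_b=\infty$, and apply Lemma \ref{lem:process}.
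\qed
\end{proof}

We end with two further features of the examples.

\begin{example}
The logarithm in Theorem \ref{thm:max} is necessary. In Lemma
\ref{lem:process}, the events $\{\xi_0=i(j)\}$ are disjoint, and on
each of them $g_{2^j}=\delta_j/q_{i(j)}$. Consequently
\begin{equation}\label{eq:sharp}
\E\max_{j\text{ in block }b}g_{2^j}\ge\frac{b\,\eta_b}{212}.
\end{equation}
Take $\theta_b=1/(b+1)$ and $\Lambda_b=8$. Then $\sum_bb\,\eta_b=\infty$,
so the lemma applies and $\sup_ng_n$ is not integrable. For a
comparison within one block, take instead any sequence $\theta$ with
$\sum_{b'}\theta_{b'}=\infty$ and $\theta_{b+1}\le\theta_b/2$ for the
given $b$. The pairs $(\F_{2^j},\gamma_{2^j})$ of block $b$ form an
optimal sequence of length $m=5^b$ with $v_1\le\theta_b$. By
(\ref{eq:sharp}), its expected maximal loss is at least
$v_1(\log_5m)/424$.
\end{example}

\begin{example}
In every example of Lemma \ref{lem:process}, $g_n\to0$ almost surely.
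Indeed, if $\xi_0\in I$, then $g_n=0$ as soon as the history contains
the announcement. If $\xi_0=0$, then $g_n\le2\theta_{b(n)}$. Since
$\E g_n\to0$, the convergence also holds in $L^1$, and the sequence
$(g_n)$ is uniformly integrable. Strong regularity \cite{GN12} asks
instead for uniform integrability of the suprema
$\sup_{n\ge n_0}|g_n-g|$, where $g=\lim g_n$. For countable alphabets
and planar predictions, Theorem \ref{thm:lower} shows that the supremum
cannot be omitted from that condition. It also shows that the
integrability assumption cannot simply be dropped from Algoet's theorem
\cite{Algo94}: the constant strategy $(0,1)$ loses at most $2n$ in $n$
rounds, whereas the average loss of the optimal strategy is unbounded.
\end{example}

\end{document}
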